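\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde{O}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Faster computation of the critical Horn rules of an antimatroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every set of Horn rules defines an antimatroid, and this antimatroid has a unique minimal representation, formed by its critical rules. Yoshikawa, Hirai, and Makino computed the critical rules in $O(l^2)$ time, where $l$ is the input size. Suppose that the input has $m$ rules on $n$ elements, and that there are $k\le m$ critical rules, of total size $l^*\le l$. We give a deterministic $O(ml^*+kl)$ time algorithm. For long rules we go further, by showing that fast matrix multiplication accelerates simultaneous runs of forward chaining even when the rules are cyclic. With the matrix multiplication bounds announced in 2026, we obtain Las Vegas algorithms of expected time $mkn^{5/8}$ for $k\ge n$, $mkn^{1/4}$ for $k\ge n^2$, and $mk$ for $k\ge n^3$, up to $n^\varepsilon$ and logarithmic factors. The first bound holds deterministically if $k$ is replaced by $m$. On the other hand, time $O(l^{2-\varepsilon})$ would give an exponential speedup for circuit satisfiability, and time $m^{2-\varepsilon}n^{O(1)}$ would refute the Orthogonal Vectors conjecture. As an application, we learn an antimatroid with at most $k+1$ equivalence queries and $3kn$ membership queries.
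\end{abstract}

\begin{quote}
{\bf Keywords:} Antimatroids; Horn rules; Critical circuits; Output-sensitive algorithms; Matrix multiplication; Learning spaces
\end{quote}

\section{Introduction}

Let $Q$ be a set of $n$ elements. A family $\cA$ of subsets of $Q$ with $\emptyset\in\cA$ is an {\em antimatroid} if it has two properties:
\begin{description}
\item[(Union-closedness)] The union of any two members is a member.
\item[(Accessibility)] Each nonempty member has an element whose removal leaves a member.
\end{description}
The set $Q$ need not be a member. Antimatroids describe processes in which an item, once available, stays available until it is chosen~\cite{KLS91}. In Knowledge Space Theory they are called learning spaces, and their members are the possible states of a student~\cite{FD11}. The number of members can be exponential in $n$, so applications depend on short descriptions.

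A {\em (Horn) rule} is a pair $(A,q)$ of a {\em premise} $A\subseteq Q$ and a {\em head} $q\in Q\setminus A$. It {\em accepts} a set $S$ if $q\notin S$ or $S\cap A\ne\emptyset$, and it is an {\em implicate} of a family if it accepts every member. The sets accepted by all rules of a set $\cR$ form a union-closed family $\cK(\cR)$. This family contains a largest antimatroid, denoted by $\cA(\cR)$~\cite{Doignon14,YHM17}. Many sets of rules define the same antimatroid. By results of Korte and Lov\'asz~\cite{KL84} and of Yoshikawa, Hirai, and Makino~\cite{YHM17}, there is a unique one of minimum size, namely the set $\cR^*$ of {\em critical rules}. We write
\[
m:=|\cR|,\qquad l:=\sum_{(A,q)\in\cR}(|A|+1),\qquad
k:=|\cR^*|,\qquad l^*:=\sum_{(A,q)\in\cR^*}(|A|+1).
\]
We assume $m\ge1$ and, as in~\cite{YHM17}, $l\ge n$. Then $1\le k\le m\le l$ and $l^*\le l$.

Yoshikawa, Hirai, and Makino solved the {\em membership problem} (is $S\in\cA(\cR)$?) and the {\em inference problem} (is $(A,q)$ an implicate of $\cA(\cR)$?) in $O(l)$ time. They used the latter to compute $\cR^*$ in $O(l^2)$ time~\cite[Theorem~1.4]{YHM17}. Their basic operation is {\em forward chaining}, which starts at $\emptyset$ and adds available elements as long as possible. One run of forward chaining per rule is in fact enough, which gives $O(ml)$ time. In view of~\cite{MSS04} we regard this as known, and take $O(ml)$ as the bound to be improved.

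Our first result charges a pass over the input only to the rules that are output.

\begin{thm}\label{thm:comb}
The critical rules of $\cA(\cR)$ can be computed deterministically in $O(ml^*+kl)$ time and $O(l)$ space.
\end{thm}

If little of $\cR$ is redundant, this bound is again of order $ml$. Our main result breaks that bound when the rules are long. Fix constants $\omega\in(2,3]$ and $\alpha\in(0,1]$ with the following properties, for products of $0$-$1$ matrices over the integers. Two $D\times D$ matrices can be multiplied in $O(D^\omega)$ time. A $D\times\lfloor D^\alpha\rfloor$ and a $\lfloor D^\alpha\rfloor\times D$ matrix can be multiplied in $O(D^{2+\varepsilon})$ time for every $\varepsilon>0$. One may take $\omega=2.372$ and $\alpha=0.321$~\cite{VXXZ24}. By recent preprints, one may take any $\omega>9/4$~\cite{OpenAI26} and $\alpha=1/2$~\cite{AvdBZ26,Uznanski26}. The notation $\tO$ hides factors polynomial in $\log(2mn)$.

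\begin{thm}\label{thm:main}
The critical rules of $\cA(\cR)$ can be computed
\begin{itemize}
\item[{\rm(1)}] deterministically in time $\tO\bigl(m^2n/\min\{m,n\}^{(3-\omega)/2}\bigr)$;
\item[{\rm(2)}] in expected time $\tO\bigl(mkn/\min\{k,n\}^{(3-\omega)/2}\bigr)$;
\item[{\rm(3)}] in expected time $\tO(mkn^{\omega-2})$ if $k\ge n^2$;
\item[{\rm(4)}] in expected time $\tO(mkn^{\varepsilon})$, for any fixed $\varepsilon>0$, if $k\ge n^{1+1/\alpha}$.
\end{itemize}
The randomized algorithms always return the correct answer, and are not given $k$.
\end{thm}

For example, take $n$ rules with premises of size $\Theta(n)$. Then $l^2$ is of order $n^4$ and $ml$ is of order $n^3$, whereas (1) gives $O(n^{2.626})$ with the recent value of $\omega$. Table~\ref{tab:bounds} compares all the bounds.

\begin{table}[ht]
\centering
\caption{Running times for $l=\Theta(mn)$, with $\omega$ close to $9/4$ and $\alpha=1/2$. Logarithmic factors and factors $n^\varepsilon$ are omitted.}\label{tab:bounds}
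\medskip
\begin{tabular}{|l||l|l|l|}
\hline
Algorithm & Time & Range & Type\\
\hline
\cite[Theorem 1.4]{YHM17} & $m^2n^2$ & all & deterministic\\
One forward chaining per rule & $m^2n$ & all & deterministic\\
\hline
Theorem~\ref{thm:comb} & $mkn$ & all & deterministic\\
Theorem~\ref{thm:main} (1) & $m^2n^{5/8}$ & $m\ge n$ & deterministic\\
Theorem~\ref{thm:main} (2) & $mkn^{5/8}$ & $k\ge n$ & Las Vegas\\
Theorem~\ref{thm:main} (3) & $mkn^{1/4}$ & $k\ge n^2$ & Las Vegas\\
Theorem~\ref{thm:main} (4) & $mk$ & $k\ge n^3$ & Las Vegas\\
\hline
\end{tabular}
\end{table}

The main step is to carry out many runs of forward chaining together. This also improves on linear time per instance for the membership and inference problems, provided the instances are numerous and the rules are long.

\begin{thm}\label{thm:batch}
Any $b$ instances of the membership or inference problem for the same set $\cR$, given together, can be solved deterministically in time $\tO\bigl(bmn/\min\{b,m,n\}^{(3-\omega)/2}\bigr)$. They can be solved in expected time $\tO(bmn^{\omega-2})$ if $b,m\ge n^2$, and in expected time $\tO(bmn^\varepsilon)$, for any fixed $\varepsilon>0$, if $b,m\ge n^{1+1/\alpha}$.
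\end{thm}

As functions of $l$ alone, our bounds do not improve on the worst case $O(l^2)$, which occurs for short rules with little redundancy. The next theorem gives a reason. It also shows that, when $k$ is of order $m$, the exponent of $m$ in Theorem~\ref{thm:main}~(4) is conditionally optimal.

\begin{thm}\label{thm:lower}
Let $\varepsilon\in(0,1)$ and $c\ge1$ be constants.
\begin{itemize}
\item[{\rm(1)}] Suppose that $\cR^*$ can be computed in $O(l^{2-\varepsilon})$ time when all premises have at most two elements, or in $O\bigl(l\,(l^*)^{1-\varepsilon}+(l^*)^c\bigr)$ time in general. Then, for some $\delta>0$, satisfiability of Boolean circuits with $v$ inputs and $G\ge v$ gates can be decided in $2^{(1-\delta)v}G^{O(1)}$ time.
\item[{\rm(2)}] Suppose that $\cR^*$ can be computed in $m^{2-\varepsilon}n^{O(1)}$ time. Then, given two families of $N$ subsets of a $d$-element set, one can decide in $N^{2-\varepsilon}d^{O(1)}$ time whether some set of the first family is disjoint from some set of the second.
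\end{itemize}
\end{thm}

The conclusion of (1) contradicts the circuit version of the Strong Exponential Time Hypothesis, and that of (2) contradicts the Orthogonal Vectors conjecture. To our knowledge, both remain open after the recent refutation of the hypothesis for CNFs of bounded width; see~\cite[Section~2.2]{LL26}.

Finally, it was suggested in~\cite[Section~5]{YHM17} that the representation $\cA(\cR)$ might lead to a query learning algorithm with a better guarantee than the algorithms for Horn functions. The method behind Theorem~\ref{thm:comb} confirms this.

\begin{thm}\label{thm:learn}
An unknown antimatroid on $Q$ with $k$ critical rules can be identified, in time polynomial in $n$ and $k$, by at most $k+1$ equivalence queries and $3kn$ membership queries. For $1\le k\le2^{n/3}$, every deterministic algorithm that identifies all antimatroids with at most $k$ critical rules needs $\Omega(kn)$ queries of these two types in total.
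\end{thm}

\paragraph{Related work.}
Rules occur in scheduling as AND/OR precedence constraints. In that setting, M\"ohring, Skutella, and Stork~\cite{MSS04} gave linear time tests for feasibility and implication, and obtained the unique minimal representation of a feasible system by running such a test for each constraint. Minimizing a set $\cR$ subject to $\cK(\cR)=\cA$ is a different problem. Bichoupan~\cite{Bichoupan22} proved it NP-hard, and Meunier, Nourine, and Vilmin~\cite{MNV26} study tractable cases.

Reachability from many sources in a digraph can be computed in about the time of one matrix product~\cite{KP26,SXY26}. These algorithms contract strong components and recurse along one topological order that serves all sources. Our runs of forward chaining have no common order (Section~\ref{sec:batch}).

Several of our ingredients are borrowed. The outer loop for Theorem~\ref{thm:comb} follows Clarkson's method for removing redundant linear inequalities~\cite{Clarkson94}, and the counters are those of Dowling and Gallier~\cite{DG84}. Collecting updates and applying them by one matrix product is a technique of dynamic algebraic algorithms~\cite{Sankowski04}. The exponent $(3+\omega)/2$ arises from a balance like the one in Matou\v{s}ek's dominance algorithm~\cite{Matousek91}. Our randomized forward chaining uses pointers similar to the watched literals of SAT solvers~\cite{Chaff01}, and our sampling argument is Occam's razor~\cite{BEHW87}. Theorem~\ref{thm:lower} adapts the split-and-list reduction of Williams~\cite{Williams05} and the known hardness of finding inclusions in a set family~\cite{BCH16}.

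\paragraph{Organization.}
Section~\ref{sec:prelim} describes critical rules in terms of maximal blockers. Section~\ref{sec:algorithms} contains the algorithms for Theorems~\ref{thm:comb}, \ref{thm:main}, and~\ref{thm:batch}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:application} proves Theorem~\ref{thm:learn}. Section~\ref{sec:concluding} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $S+x$ for $S\cup\{x\}$. A {\em $q$-rule} is a rule with head $q$. A set {\em hits} a rule if it intersects the premise. Running times refer to a RAM with words of logarithmic length, which in the randomized algorithms can draw uniform random integers.

\subsection{Forward chaining}

By~\cite[Theorem~1.1]{YHM17}, a set belongs to $\cA(\cR)$ if and only if its elements can be ordered so that every initial segment belongs to $\cK(\cR)$, and every antimatroid contained in $\cK(\cR)$ is contained in $\cA(\cR)$. For $S\in\cA(\cR)$ and $A\subseteq Q$, put
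\[
\Gamma_\cR(S):=\{x\in Q\setminus S\mid S+x\in\cA(\cR)\},\qquad
X_\cR(A):=\bigcup\{Y\in\cA(\cR)\mid Y\cap A=\emptyset\}.
\]
Thus $\Gamma_\cR(S)$ is the outer fringe of $S$, and $X_\cR(A)$ is the largest member that avoids $A$. We omit the subscript when only one set of rules is involved. The next lemma collects standard facts.

\begin{lem}\label{lem:basic}
Let $S\in\cA(\cR)$ and $A\subseteq Q$.
\begin{itemize}
\item[{\rm(1)}] An element $x\notin S$ lies in $\Gamma(S)$ if and only if $S$ hits every $x$-rule of $\cR$.
\item[{\rm(2)}] Every member $Y\not\subseteq S$ intersects $\Gamma(S)$.
\item[{\rm(3)}] $S\subseteq X(A)$ if and only if $S\cap A=\emptyset$. In this case, $S=X(A)$ if and only if $\Gamma(S)\subseteq A$.
\item[{\rm(4)}] A rule $(A,q)$ is an implicate of $\cA(\cR)$ if and only if $q\notin X(A)$.
\end{itemize}
\end{lem}

\begin{proof}
(1). Since $S$ is a member, $S+x$ is a member exactly when it lies in $\cK(\cR)$. Only an $x$-rule not hit by $S$ can reject it.

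(2). Order $Y$ so that all initial segments are members, and let $x$ be the first element outside $S$. The union of $S$ and the segment ending in $x$ is $S+x$.

(3). The first assertion follows from the definition. Let $S\cap A=\emptyset$. If $x\in\Gamma(S)\setminus A$, then $S+x\subseteq X(A)$. If $\Gamma(S)\subseteq A$, then $X(A)$ avoids $\Gamma(S)$, and so $X(A)\subseteq S$ by (2).

(4). Both conditions say that no member avoiding $A$ contains $q$.
\end{proof}

Forward chaining computes $X(A)$ by starting from $S=\emptyset$ and adding elements of $\Gamma(S)\setminus A$ until none is left. One records which rules are hit and, for each $x$, the number of $x$-rules not yet hit. Adding an element costs constant time plus constant time per premise containing it. So $X(A)$ and its fringe are found in $O(l)$ time~\cite[Section~3.1]{YHM17}.

\subsection{Critical rules and maximal blockers}

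Let $\cA=\cA(\cR)$. A rule $(A,q)$ is {\em critical} if the set $S=X(A+q)$ satisfies
\[
S+q\notin\cA\qquad\text{and}\qquad S+q+a\in\cA\quad(a\in A).
\]
After taking complements, this is the definition of a critical circuit $(A+q,q)$ in~\cite[Section~2.3]{YHM17}. If $q$ lies in no member, the definition makes $(\emptyset,q)$ critical. The set $\cR^*$ depends only on $\cA$.

A {\em blocker} of $q$ is a member $S$ with $q\notin S$ and $S+q\notin\cA$. Maximality of blockers refers to inclusion.

\begin{lem}\label{lem:blocker}
\begin{itemize}
\item[{\rm(1)}] A blocker $S$ of $q$ is maximal if and only if $S+x+q\in\cA$ for all $x\in\Gamma(S)$.
\item[{\rm(2)}] A rule $(A,q)$ is critical if and only if $A=\Gamma(S)$ for a maximal blocker $S$ of $q$. In this case $S=X(A)$.
\item[{\rm(3)}] For $(A,q)\in\cR$, the set $X(A)$ is a blocker of $q$. The maximal blockers of $q$ are the maximal sets of this form.
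\end{itemize}
\end{lem}

\begin{proof}
(1). If $S$ is maximal and $x\in\Gamma(S)$, then $S+x$ is a member that omits $q$ and is not a blocker of $q$. Hence $S+x+q\in\cA$. Conversely, assume the condition, and let $Y\supsetneq S$ be a member. By Lemma~\ref{lem:basic}~(2) it contains some $x\in\Gamma(S)$. Then $Y+q=Y\cup(S+x+q)\in\cA$, so $Y$ is not a blocker of $q$.

(2). Let $(A,q)$ be critical and $S=X(A+q)$. Then $S$ is a blocker of $q$, and $\Gamma(S)\subseteq A$ by Lemma~\ref{lem:basic}~(3). For $a\in A$, the member $S+q+a$ intersects $\Gamma(S)$, so $a\in\Gamma(S)$. Thus $A=\Gamma(S)$, and $S$ is maximal by (1). Conversely, let $S$ be a maximal blocker and $A=\Gamma(S)$. Lemma~\ref{lem:basic}~(3) gives $S=X(A)=X(A+q)$, and $(A,q)$ is critical by (1).

(3). The rule $(A,q)$ accepts $X(A)$ and is not hit by it. Hence $q\notin X(A)$ and $q\notin\Gamma(X(A))$. Conversely, any blocker of $q$ fails to hit some $(A,q)\in\cR$, and so is contained in $X(A)$.
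\end{proof}

Thus every critical rule equals $(\Gamma(X(A)),q)$ for some $(A,q)\in\cR$, where $\Gamma(X(A))\subseteq A$. This recovers the inequalities $k\le m$ and $l^*\le l$. It also gives a stopping criterion.

\begin{lem}\label{lem:stop}
Let $\cP\subseteq\cR^*$. Then $\cA(\cR)\subseteq\cA(\cP)$. If every rule of $\cR$ is an implicate of $\cA(\cP)$, then $\cA(\cP)=\cA(\cR)$ and $\cP=\cR^*$.
\end{lem}

\begin{proof}
Critical rules are implicates of $\cA(\cR)$, by Lemmas~\ref{lem:blocker}~(2) and~\ref{lem:basic}~(4). So $\cA(\cR)$ is an antimatroid in $\cK(\cP)$, and is contained in $\cA(\cP)$. Under the extra assumption, the reverse inclusion follows in the same way. Then $\cR^*$ is also the set of critical rules of $\cA(\cP)$, and hence $|\cR^*|\le|\cP|$.
\end{proof}

\begin{ex}
Let $Q=\{1,2,3,4\}$, and let $\cR$ consist of $(\{1\},2)$, $(\{2\},3)$, $(\{1\},4)$, and $(\{2,3\},4)$. The two $4$-rules give the blockers $X(\{1\})=\emptyset$ and $X(\{2,3\})=\{1\}$. Only the second is maximal, and its fringe is $\{2\}$. So in $\cR^*$ the two rules are replaced by $(\{2\},4)$.
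\end{ex}

\section{Algorithms}\label{sec:algorithms}

\subsection{Computing critical rules one at a time}

We first show that any blocker can be extended to a maximal one at the cost of a single run of forward chaining.

\begin{algo}[to find one critical rule]\label{algo:one}\
\begin{algorithmic}[1]
\REQUIRE A set $\cR$ of rules, an element $q$, and a blocker $S_0$ of $q$.
\ENSURE A critical $q$-rule not hit by $S_0$.
\STATE $S\leftarrow S_0$
\FORALL{$q$-rules $(A,q)\in\cR$}
\IF{$A\cap S=\emptyset$}
\STATE Add elements of $\Gamma(S)\setminus A$ to $S$, one by one, until $\Gamma(S)\subseteq A$.
\ENDIF
\ENDFOR
\RETURN $(\Gamma(S),q)$
\end{algorithmic}
\end{algo}

\begin{lem}\label{lem:one}
Algorithm~\ref{algo:one} is correct and runs in $O(l)$ time.
\end{lem}

\begin{proof}
Line 4 enlarges $S$ to $X(A)$, so $S$ is a blocker of $q$ after each iteration. The final set $S$ is contained in a maximal blocker, which is $X(A)$ for some $(A,q)\in\cR$. Since $S$ only grows and finally avoids $A$, line 4 was executed for this rule. Hence $S=X(A)$. The output is critical by Lemma~\ref{lem:blocker}, and its premise avoids $S\supseteq S_0$.

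We initialize the counters of forward chaining for $S_0$ and keep them throughout, which costs $O(l)$ in total. The fringe is a linked list to which new elements are appended. In line 4 we mark $A$ and scan this list once. Each scanned element either lies in $A$ or is moved to $S$. So all scans together take $O(n+l)$ time.
\end{proof}

To use this procedure we need a blocker that is not explained by the critical rules found so far. We detect one by testing each input rule against those rules only.

\begin{algo}[to compute all critical rules]\label{algo:all}\
\begin{algorithmic}[1]
\REQUIRE A set $\cR$ of rules.
\ENSURE $\cR^*$.
\STATE $\cP\leftarrow\emptyset$
\FORALL{$(A,q)\in\cR$}
\WHILE{$q\in X_\cP(A)$}
\STATE $S\leftarrow X_\cR(A)$, and choose $y\in\Gamma_\cP(S)\setminus\Gamma_\cR(S)$.
\STATE Apply Algorithm~\ref{algo:one} to $\cR$, $y$, and $S$, and add its output to $\cP$.
\ENDWHILE
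\ENDFOR
\RETURN $\cP$
\end{algorithmic}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:comb}]
We show inductively that $\cP\subseteq\cR^*$. In line 4 we have $S\in\cA(\cP)$ by Lemma~\ref{lem:stop}, and $q\in X_\cP(A)\setminus S$. By Lemma~\ref{lem:basic}~(3), $\Gamma_\cP(S)\not\subseteq A$, whereas $\Gamma_\cR(S)\subseteq A$. So $y$ exists, and $S$ is a blocker of $y$ in $\cA(\cR)$. Line 5 finds a critical $y$-rule not hit by $S$. This rule is new, because $S$ hits all $y$-rules of $\cP$.

Therefore lines 4 and 5 are executed at most $k$ times, at a cost of $O(l)$ each. A rule that has been processed is an implicate of $\cA(\cP)$, and remains one as $\cP$ grows. By Lemma~\ref{lem:stop}, the output is $\cR^*$.

The test in line 3 succeeds at most $k$ times in total, and fails once for each input rule. If $q$ does not occur in $\cP$, the test succeeds at once. Otherwise we run forward chaining on the at most $l^*$ elements occurring in $\cP$, since the other elements have no effect on them. Thus a test takes $O(|A|+l^*)$ time, and all tests take $O(ml^*+kl)$ time. The space is $O(l)$ since $l^*\le l$.
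\end{proof}

\subsection{Simultaneous forward chaining}\label{sec:batch}

We next consider the following problem.
\begin{description}
\item[Batch of size $(b,r)$]\
\begin{description}
\item[{\rm Input:}] Rules $(B_1,q_1),\dots,(B_r,q_r)$ and sets $A_1,\dots,A_b\subseteq Q$.
\item[{\rm Task:}] Compute all sets $X(A_i)$ for these rules, and all numbers $|A_i\cap B_j|$.
\end{description}
\end{description}
The case $r=0$ is trivial, so let $b,r\ge1$. Let $M$ be the $r\times n$ matrix with $M(j,x)=1$ if $x\in B_j$, and $M(j,x)=0$ otherwise. The numbers $|A_i\cap B_j|$ are given by one matrix product. For the sets $X(A_i)$ we run $b$ {\em processes}, where process $i$ performs forward chaining for $A_i$ and has current set $S_i$.

The difficulty is that the processes may need the elements in different orders. For the rules $(\{a,x\},y)$ and $(\{a',y\},x)$, a process avoiding $a$ adds $x$ before $y$, and a process avoiding $a'$ adds $y$ before $x$. Recomputing all fringes by a full matrix product after each addition may require $n$ products, which is slower than running the processes separately.

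Our first method lets each process follow its own order, using outdated counts together with short lists of corrections. The counts are refreshed for many processes at once.

\begin{prop}\label{prop:det}
A batch of size $(b,r)$ can be solved deterministically in time $O\bigl(brn\,d^{-(3-\omega)/2}\log(2d)\bigr)$, where $d=\min\{b,r,n\}$.
\end{prop}

\begin{proof}
Round $d$ down to a power of two. Splitting the matrices into $d\times d$ pieces gives the numbers $|A_i\cap B_j|$ in $O(brn\,d^{\omega-3})$ time. It remains to compute the sets $X(A_i)$.

Let $t$ be the least power of two with $t\ge d^{(\omega-1)/2}$, so that $t\le d$. Add zero rows to $M$, with no associated head, until $d$ divides $r$. This at most doubles $r$. For each $D\in\{t,2t,4t,\dots,d\}$, partition the row indices into consecutive {\em blocks} of length $D$. Under inclusion the blocks form $r/d$ binary trees with $h\le\log_2(2d)$ levels.

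\smallskip\noindent{\em Data.}
Process $i$ stores $S_i$ and the set $W_i$ of indices of rules not hit by $S_i$. It keeps, for each $q$, the number of $j\in W_i$ with $q_j=q$, and a stack containing $\Gamma(S_i)\setminus A_i$. For each block $I$ it also stores a vector $c_{i,I}\in\mathbb{Z}^Q$ and a list $L_{i,I}\subseteq I\setminus W_i$, such that
\begin{equation}\label{eq:count}
\sum_{j\in W_i\cap I}M(j,x)=c_{i,I}(x)-\sum_{j\in L_{i,I}}M(j,x)\qquad(x\in Q).
\end{equation}
Initially the lists are empty and $c_{i,I}$ is the sum of the rows in $I$. There are fewer than $2r/t$ blocks, so initialization takes $O(brn/t)$ time.

\smallskip\noindent{\em Steps.}
In one step, process $i$ pops an element $x$, adds it to $S_i$, and finds
\[
J:=\{j\in W_i\mid M(j,x)=1\}.
\]
To do so it visits all roots. At a visited block it evaluates the right side of \eqref{eq:count}. If the value is positive, it visits the two children, or scans the $t$ indices if the block is a leaf. After $J$ has been found, each $j\in J$ is deleted from $W_i$ and appended to $L_{i,I}$ for the $h$ blocks $I\ni j$. The counter of $q_j$ is decreased, and $q_j$ is pushed if the counter becomes zero and $q_j\notin A_i$. This preserves \eqref{eq:count}. The process finishes when its stack is empty, and then $S_i=X(A_i)$ by Lemma~\ref{lem:basic}.

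\smallskip\noindent{\em Rounds.}
Put $\Lambda:=tr/d$. In one round, each unfinished process performs steps until it finishes or has deleted at least $\Lambda$ indices in this round. Then each block $I$ is {\em refreshed} as follows. Take the processes $i$ with $|L_{i,I}|\ge t$, which are recorded when their lists reach that length. Multiply the matrix whose rows are the incidence vectors of these lists by the submatrix of $M$ with row set $I$. Subtract the rows of the product from the corresponding vectors $c_{i,I}$, and empty these lists. Again \eqref{eq:count} is preserved. A process deletes at least $\Lambda$ indices in each of its rounds but the last, so there are at most $r/\Lambda+1\le2d/t$ rounds.

\smallskip\noindent{\em Cost of the steps.}
At the start of a round, each list has fewer than $t$ entries. Consider one step of a process and one level of the trees. The blocks of this level are disjoint, so when the step begins their lists have received fewer than $\Lambda$ entries in total during the current round. At most $r/d+2|J|$ of these blocks are visited, since a visited block is a root or has a parent that intersects $J$. Also, at most $|J|$ leaves are scanned. Hence the step costs
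\[
O\bigl(h(\Lambda+t(r/d+|J|))\bigr)=O\bigl(ht(r/d+|J|)\bigr).
\]
A process makes at most $n$ steps, and its sets $J$ have total size at most $r\le nr/d$. So the steps of all processes cost $O(h\,brn\,t/d)$.

\smallskip\noindent{\em Cost of the refreshes.}
Refreshing a block of length $D\le n$ for $u$ processes needs $\lceil u/D\rceil\lceil n/D\rceil$ products of $D\times D$ matrices. It takes $O((u+D)nD^{\omega-2})$ time, including the updates. Fix $D$, and sum over all blocks of this length and all rounds. The values $u$ sum to at most $br/t$, because each emptied list had at least $t$ entries and each process deletes each index at most once. The values $D$ sum to at most $r\cdot2d/t\le2br/t$. So all refreshes cost $O(h\,brn\,d^{\omega-2}/t)$.

Both $t/d$ and $d^{\omega-2}/t$ are $O(d^{-(3-\omega)/2})$, which proves the bound.
\end{proof}

Compared with $brn$, this saves $d^{(3-\omega)/2}$, whereas a single matrix product saves $d^{3-\omega}$. Our second method attains the full saving when $b$ and $r$ are large. A process now follows only one rule for each head.

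\begin{prop}\label{prop:rand}
Let $g\ge n$ be an integer, and let $\mu\ge1$ be such that $0$-$1$ matrices of sizes $g\times n$ and $n\times g$ can be multiplied in $O(\mu g^2)$ time. Then a batch of size $(b,r)$ can be solved by a Las Vegas algorithm in expected time $O\bigl(\mu(b+ng)(r+ng)\log(2r)\bigr)$.
\end{prop}

\begin{proof}
A $u\times n$ and an $n\times\sigma$ matrix can be written down and multiplied in time
\begin{equation}\label{eq:product}
O\bigl(\mu(u+g)(\sigma+g)\bigr).
\end{equation}
In particular, the numbers $|A_i\cap B_j|$ are obtained within the stated time.

For each $q$, arrange the $r_q$ rules with head $q$ in uniformly random order. Divide the positions $1,\dots,r_q$ into {\em segments} $[2^e,2^{e+1})$ for $e=0,1,\dots$, where the last one may be truncated. Process $i$ keeps a pointer $p(i,q)$ such that $S_i$ hits all $q$-rules before that position. Each pointer is marked {\em valid} or {\em invalid}. A valid pointer equals $r_q+1$ or points to a rule not hit by $S_i$. Initially $S_i=\emptyset$, and $p(i,q)=1$ is marked invalid unless $r_q=0$.

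A {\em repair} makes all pointers valid. For each $q$, it treats the segments in increasing order. At a segment, it collects all processes whose pointer for $q$ is invalid and lies in the segment. One matrix product tells which rules of the segment are hit by each collected set $S_i$. If some rule is not hit, the pointer moves to the first such rule and becomes valid. Otherwise it moves to the start of the next segment and stays invalid, or, after the last segment, moves to $r_q+1$ and becomes valid.

After a repair we have $\Gamma(S_i)=\{q\notin S_i\mid p(i,q)=r_q+1\}$. Fix an order on $Q$. The algorithm performs $n$ rounds, each of which begins with a repair. Then each process $i$ with $\Gamma(S_i)\not\subseteq A_i$ adds the least element $x$ of $\Gamma(S_i)\setminus A_i$, and marks as invalid its pointers to premises containing $x$. At the end $S_i=X(A_i)$. The work outside the repairs is $O(rn+bn^2)$.

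We claim that a fixed process $i$ is collected at a fixed segment at most twice in expectation. The sequence of sets $S_i$ does not depend on the random orders. Label each rule by the round in which $S_i$ first hits it, or by $\infty$ if it is never hit. The pointer can be valid at a position $p\le r_q$ only if the label there is strictly larger than the $p-1$ preceding labels. This has probability at most $1/p$. The process is collected once when the pointer enters the segment, and once more for each position of the segment at which the pointer is valid and later becomes invalid. The claim follows from $\sum_{2^e\le p<2^{e+1}}1/p\le1$.

Let $Z$ be the sum of $\sigma+g$ over all segments of all heads, where $\sigma$ is the length of the segment. Then $Z\le r+ng\log_2(2r)$. For a fixed segment, the factors $u+g$ in \eqref{eq:product} have expected sum at most $2b+ng$ over the $n$ repairs. So the repairs take expected time $O(\mu(b+ng)Z)$.
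\end{proof}

We use Proposition~\ref{prop:rand} with two choices of parameters:
\begin{equation}\label{eq:choices}
(g,\mu)=(n,\,n^{\omega-2})\qquad\text{and}\qquad(g,\mu)=(\lceil n^{1/\alpha}\rceil,\,n^\varepsilon).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
A set $S$ is a member if and only if $X(Q\setminus S)=S$, and $(A,q)$ is an implicate if and only if $q\notin X(A)$. So one batch of size $(b,m)$ suffices. Apply Proposition~\ref{prop:det}, or Proposition~\ref{prop:rand} with \eqref{eq:choices}.
\end{proof}

\subsection{Computing critical rules in batches}

Batches also provide fringes and comparisons of blockers.

\begin{lem}\label{lem:compare}
Let $S_1,\dots,S_b$ be members of the antimatroid defined by $(B_1,q_1),\dots,(B_r,q_r)$. With two batches of size $(b,r)$ and $O(b(r+n))$ further time, one can find all $\Gamma(S_i)$, and decide for all $i,j$ whether $S_i\subsetneq X(B_j)$ and whether $S_i=X(B_j)$.
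\end{lem}

\begin{proof}
The numbers $|S_i\cap B_j|$ determine $\Gamma(S_i)$ by Lemma~\ref{lem:basic}~(1). Together with the numbers $|\Gamma(S_i)\cap B_j|$, they decide the comparisons by Lemma~\ref{lem:basic}~(3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (1)]
Let $\cR=\{(A_i,q_i)\}_{i=1}^m$. Compute all $S_i=X(A_i)$ and apply Lemma~\ref{lem:compare}. Discard $i$ if there is a $j$ with $q_j=q_i$ such that $S_i\subsetneq S_j$, or such that $S_i=S_j$ and $j<i$. By Lemma~\ref{lem:blocker}, the rules $(\Gamma(S_i),q_i)$ for the remaining $i$ are the critical rules. We have used three batches of size $(m,m)$, and Proposition~\ref{prop:det} gives the bound.
\end{proof}

To replace one factor $m$ by $k$, we need batches in which either the sets or the rules number $O(k)$. We cannot simply run many iterations of Algorithm~\ref{algo:all} together, since they might all find the same critical rule. Random sampling avoids this. In the next algorithm all draws are uniform and independent.

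\begin{algo}[to compute critical rules with sample size $s$]\label{algo:sample}\
\begin{algorithmic}[1]
\REQUIRE A set $\cR$ of rules and a positive integer $s\le2m$.
\ENSURE $\cR^*$, or FAIL.
\STATE $\cP\leftarrow\emptyset$
\STATE $V\leftarrow\{(A,q)\in\cR\mid q\in X_\cP(A)\}$. If $V=\emptyset$, return $\cP$.
\STATE Draw $s$ rules $(A_i,q_i)$ from $V$, and let $S_i\leftarrow X_\cR(A_i)$ for $i=1,\dots,s$.
\STATE $U\leftarrow\{(i,y)\mid y\in\Gamma_\cP(S_i)\setminus\Gamma_\cR(S_i)\}$. If $U=\emptyset$, go to line 2.
\STATE Draw $s$ pairs $(i_j,y_j)$ from $U$, and let $Y_j\leftarrow S_{i_j}$ for $j=1,\dots,s$.
\STATE $N_j\leftarrow\{(A,y_j)\in\cR\mid Y_j\subsetneq X_\cR(A)\}$ for all $j$. If all $N_j$ are empty, go to line 8.
\STATE For each $j$ with $N_j\ne\emptyset$, draw $(A,y_j)$ from $N_j$ and let $Y_j\leftarrow X_\cR(A)$. Go to line 6.
\STATE Add the rules $(\Gamma_\cR(Y_j),y_j)$ to $\cP$. If $|\cP|\ge s$, return FAIL. Otherwise go to line 4.
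\end{algorithmic}
\end{algo}

We call one execution of one line a {\em move}, and put $\lambda:=\log_2(2mn)$.

\begin{lem}\label{lem:sample}
If Algorithm~\ref{algo:sample} returns a set of rules, this set is $\cR^*$. If $s>k$, it does not fail, and its expected number of moves is $O(\lambda^3)$.
\end{lem}

\begin{proof}
The set $Y_j$ is always a blocker of $y_j$ in $\cA(\cR)$ and contains $S_{i_j}$. When $N_j=\emptyset$, it is maximal by Lemma~\ref{lem:blocker}~(3). Hence $\cP\subseteq\cR^*$ throughout. In particular $S_i\in\cA(\cP)$, so line 4 is well defined, and there is no failure when $s>k$. A returned set equals $\cR^*$ by Lemma~\ref{lem:stop}.

Let $s>k$. We use two facts.

(a) Suppose that a nonnegative integer starts at most at $Z\ge1$, and that each iteration multiplies it by at most $3/4$ in conditional expectation. By Markov's inequality, it is positive after $j$ iterations with probability at most $(3/4)^jZ$. So it reaches zero after $O(\log(2Z))$ iterations in expectation.

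(b) Let $W$ be a nonempty finite set, and fix a subset $W(\cP')\subseteq W$ for each $\cP'\subseteq\cR^*$. Draw $s$ elements from $W$. A fixed subset of size greater than $|W|/2$ avoids the sample with probability less than $2^{-s}$, and there are $2^k\le2^{s-1}$ choices of $\cP'$. So, with probability at least $1/2$, every $W(\cP')$ that avoids the sample has size at most $|W|/2$.

Consider first lines 6 and 7. If $(A,y_j)$ is drawn, the next $N_j$ consists of those $(A',y_j)\in N_j$ with $X_\cR(A)\subsetneq X_\cR(A')$. At most half of the ordered pairs of rules in $N_j$ are in this relation. So $\sum_j|N_j|\le sm$ is at least halved in expectation, and by (a) this loop has $O(\lambda)$ expected iterations.

Next consider the loop of lines 4 to 8. Apply (b) to the current set $W=U$, with
\[
W(\cP')=\{(i,y)\in U\mid y\in\Gamma_{\cP'}(S_i)\}.
\]
Fringes shrink when rules are added, so the next $U$ equals $W(\cP)$ for the enlarged $\cP$. It avoids the sample, since $S_{i_j}\subseteq Y_j$ does not hit the rule $(\Gamma_\cR(Y_j),y_j)$. Therefore $|U|\le sn$ is multiplied by at most $3/4$ in expectation, and this loop has $O(\lambda)$ expected iterations.

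Finally apply (b) to the current set $W=V$, with $W(\cP')=\{(A,q)\in V\mid q\in X_{\cP'}(A)\}$. On return to line 2, the new $V$ equals $W(\cP)$. At that moment $U=\emptyset$, so $\Gamma_\cP(S_i)\subseteq\Gamma_\cR(S_i)\subseteq A_i$. By Lemma~\ref{lem:basic}~(3), $X_\cP(A_i)=S_i$, which does not contain $q_i$. Thus the new $V$ avoids the sample, and the outer loop also has $O(\lambda)$ expected iterations.

Each of the three estimates holds conditionally on the history up to the entry into the loop. So they can be multiplied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (2), (3), and (4)]
Let $T(s)$ be either of the functions
\[
\frac{smn\log(2n)}{\min\{s,n\}^{(3-\omega)/2}}
\qquad\text{and}\qquad
\mu(s+ng)(m+ng)\log(2m).
\]
In both cases $T$ is nondecreasing, $T(2s)\le2T(s)$, and $T(s)=\Omega(m(s+n))$. By Proposition~\ref{prop:det} or~\ref{prop:rand}, respectively, a batch of size $(b,r)$ with $\min\{b,r\}\le s$ and $\max\{b,r\}\le2m$ takes expected time $O(T(s))$.

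By Lemma~\ref{lem:compare}, a move of Algorithm~\ref{algo:sample} needs $O(1)$ batches of sizes $(m,|\cP|)$, $(s,|\cP|)$, or $(s,m)$, where $|\cP|<s$. It needs $O(m(s+n))$ further time, including the removal of duplicates in line 8 by radix sort. So a move takes expected time $O(T(s))$, whatever the history.

By Lemma~\ref{lem:sample} and Markov's inequality, there is an absolute constant $C$ such that for $s>k$ the algorithm returns $\cR^*$ within $C\lambda^3$ moves with probability at least $3/4$. A {\em trial} is a run that is cut off after this many moves. We perform independent trials with $s=2,4,8,\dots$ until one returns a set of rules, and we stop doubling $s$ once it exceeds $m$.

Let $s_0\le2k$ be the least power of two greater than $k$. There are $O(\lambda)$ trials up to and including the first with $s=s_0$, each of expected cost $O(\lambda^3T(k))$. The $j$th trial after these is started with probability at most $4^{-j}$, and then has expected cost $O(2^j\lambda^3T(k))$. Hence the total expected time is $O(\lambda^4T(k))$.

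The first choice of $T$ gives (2). For the second, $T(k)=\tO(\mu mk)$ whenever $k=\Omega(ng)$, because $m\ge k$. The parameters \eqref{eq:choices} give (3) and (4).
\end{proof}

\section{Conditional lower bounds}\label{sec:lower}

We prove Theorem~\ref{thm:lower} for deterministic algorithms. For Las Vegas algorithms the same reductions give algorithms with bounded error, by Markov's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:lower} (1)]
Let $C$ be a circuit with $v$ inputs and $G$ gates of fan-in at most two. Fix an integer $t\ge1$. After adding at most $t$ unused inputs, we have $v=(t+1)w$ for an integer $w$. Write an assignment as $(\sigma,\rho)$ with $\sigma=(\sigma_1,\dots,\sigma_t)$, where $\sigma_i,\rho\in\{0,1\}^w$. Put
\[
C'(\sigma):=\bigwedge_{\rho\in\{0,1\}^w}\neg C(\sigma,\rho).
\]
By De Morgan's laws, $C'$ has a circuit with $O(2^wG)$ binary AND and OR gates whose inputs are the literals of $\sigma$. Constants are written as $x\vee\neg x$ and $x\wedge\neg x$. Let $z$ be its output gate.

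The ground set consists of these literals and gates, and of elements $y_{i,\tau}$ for $1\le i\le t$ and $\tau\in\{0,1\}^w$. Let $\cR_0$ consist of the following rules:
\begin{itemize}
\item $(\{y_{i,\tau}\},a)$ for each literal $a$ of the $i$th group that is true when $\sigma_i=\tau$;
\item $(\{a,a'\},f)$ for each gate $f=a\wedge a'$;
\item $(\{a\},f)$ and $(\{a'\},f)$ for each gate $f=a\vee a'$.
\end{itemize}
Put $A_\sigma:=\{y_{1,\sigma_1},\dots,y_{t,\sigma_t}\}$, and obtain $\cR_1$ from $\cR_0$ by adding $(A_\sigma,z)$ for all $\sigma$. The sizes of $\cR_0$ and $\cR_1$ are $O(2^wG)$ and $O(2^{tw}G)$.

Let $S=X_{\cR_0}(A_\sigma)$. By Lemma~\ref{lem:basic}, an element $x\notin A_\sigma$ lies outside $S$ if and only if some $x$-rule of $\cR_0$ is not hit by $S$. So the elements $y_{i,\tau}$ outside $S$ are exactly those of $A_\sigma$. By induction along the circuit, a literal or gate lies outside $S$ exactly when it is true under $\sigma$. Hence $(A_\sigma,z)$ is an implicate of $\cA(\cR_0)$ if and only if $C'(\sigma)=1$. It follows that $C$ is unsatisfiable if and only if $\cA(\cR_0)=\cA(\cR_1)$, that is, if and only if $\cR_0^*=\cR_1^*$. Two sets of rules can be compared by sorting.

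Under the first assumption, take $t=1$. All premises have at most two elements, and we decide satisfiability in $2^{(2-\varepsilon)w}G^{O(1)}$ time.

Under the second assumption, take $t\ge c$. The run on $\cR_0$ ends within $2^{(t+1-\varepsilon)w}G^{O(1)}$ steps. If $C$ is unsatisfiable, then $\cR_1^*=\cR_0^*$ has size $O(2^wG)$, so the run on $\cR_1$ obeys such a bound too. If it exceeds the bound, we answer that $C$ is satisfiable. Otherwise we compare the outputs. In both cases $\delta=\varepsilon/(t+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (2)]
Let $\mathcal F$ and $\mathcal H$ be families of subsets of a $d$-element set $E$. Take a disjoint copy $E'$ of $E$ and two further elements $e$ and $q$. For $H\in\mathcal H$, let $H'\subseteq E'$ be its copy, and put $A_H:=((E\setminus H)\cup H')+e$. Let $\cR$ consist of the rules $(F,q)$ for $F\in\mathcal F$ and $(A_H,q)$ for $H\in\mathcal H$. Then $m\le2N$ and $n=2d+2$.

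Since $q$ is the only head, each premise $A$ satisfies $X(A)=Q\setminus(A+q)$ and $\Gamma(X(A))=A$. By Lemma~\ref{lem:blocker}, the critical rules are the rules of $\cR$ with inclusion-minimal premises. The sets $A_H$ are distinct and have the same size, and $F\subseteq A_H$ holds exactly when $F\cap H=\emptyset$. So a disjoint pair exists if and only if fewer than $|\mathcal H|$ critical rules have $e$ in their premise.
\end{proof}

\section{Application to educational systems}\label{sec:application}

The revised QUERY algorithm of~\cite[Section~4]{YHM17} builds a learning space from rules confirmed by an expert. It repeatedly reduces the confirmed rules to critical ones, and tests candidate questions for being implicates. Theorems~\ref{thm:comb} and~\ref{thm:main} apply to the first task, and Theorem~\ref{thm:batch} to the second.

We now turn to the query model discussed in~\cite[Section~5]{YHM17}. The target is an unknown antimatroid $\cL$ on $Q$. A {\em membership query} asks whether a set belongs to $\cL$. An {\em equivalence query} proposes a family. The answer is either that it equals $\cL$, or a set in the symmetric difference. The algorithm of Angluin, Frazier, and Pitt~\cite{AFP92} uses $O(mn)$ equivalence and $O(m^2n)$ membership queries when $\cL=\cK(\cR)$ for a set $\cR$ of $m$ rules. In that case $\cL=\cA(\cR)$ as well, so $m\ge k$.

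Our learner keeps a set $\cP$ of critical rules of $\cL$, so that $\cL\subseteq\cA(\cP)$. As in Algorithm~\ref{algo:one}, it enlarges blockers until they are maximal. Recomputing the true fringe after each enlargement could cost order $n^2$ queries per rule. Instead the learner uses $\Gamma_\cP$ as a prediction, and turns each wrong prediction into progress on another rule.

It keeps a stack of {\em records} $(q,S,F)$ with distinct heads $q$, subject to the following conditions.
\begin{itemize}
\item[(R1)] $S$ is a blocker of $q$ in $\cL$, and hits all $q$-rules of $\cP$.
\item[(R2)] Each $x\in F$ satisfies $x\notin S+q$, $S+x\in\cL$, and $S+x+q\in\cL$.
\item[(R3)] The sets $S$ are nondecreasing from the bottom of the stack to the top.
\end{itemize}
Conditions (R1) and (R2) persist if $S$ is replaced by a blocker $S'\supseteq S$ of $q$. Indeed, for $x\in F$ the sets $S'+x$ and $S'+x+q$ belong to $\cL$ by union-closedness, and $x\notin S'$ since $S'+q\notin\cL$.

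\begin{algo}[to learn an antimatroid]\label{algo:learn}
Start with $\cP=\emptyset$ and an empty stack, and repeat the following.

If the stack is empty, ask the equivalence query $\cA(\cP)$, and stop if the answer is yes. Otherwise order the counterexample so that its initial segments belong to $\cA(\cP)$. Find by membership queries the first segment $S+q$ outside $\cL$, where $q$ is its last element, and push $(q,S,\emptyset)$.

If the stack is nonempty, let $(q,S,F)$ be the top record. Look for an element $x\in\Gamma_\cP(S)\setminus F$ such that no record has head $x$ and set $S$. In particular $x\ne q$.
\begin{description}
\item[Case 1:] There is no such $x$. Add $(F,q)$ to $\cP$ and pop the record.
\item[Case 2:] $S+x\in\cL$. If $S+x+q\in\cL$, add $x$ to $F$. Otherwise add $x$ to the set $S$ of the top record.
\item[Case 3:] $S+x\notin\cL$. If there is a record with head $x$, replace its set by $S$ and move it to the top. Otherwise push $(x,S,\emptyset)$.
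\end{description}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
A counterexample lies in $\cA(\cP)\setminus\cL$, so forward chaining gives the required order. New records satisfy (R1) by Lemma~\ref{lem:basic}~(1). By the observation above, Cases 2 and 3 preserve (R1)--(R3).

In Case 1, the fringe of $S$ in $\cL$ contains $F$ and is contained in $\Gamma_\cP(S)$. The set $S$ is a blocker of every element of $\Gamma_\cP(S)\setminus F$, by (R1). So the fringe equals $F$. By (R2) and Lemma~\ref{lem:blocker}, the rule $(F,q)$ is critical. It is new by (R1), since $S$ does not hit it. The other records have other heads and are unaffected.

Each occurrence of Case 2 or 3 uses at most two membership queries. It either creates a record or increases $|S|+|F|$ for one record. In Case 3 the increase is strict by (R3) and the choice of $x$. This quantity never exceeds $n-1$. At most $k$ records are popped and at most $n$ are on the stack, so the algorithm terminates. It does so with an empty stack, and hence at most $k$ records are ever created. Thus there are at most $k$ counterexamples, each costing at most $n$ membership queries, and at most $kn$ occurrences of Cases 2 and 3. This gives at most $k+1$ equivalence queries and $3kn$ membership queries. Each iteration takes polynomial time.

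For the lower bound we use a theorem of Maass and Tur\'an~\cite{MT92}: deterministic learning of a class of VC-dimension $\Delta$, with membership queries and arbitrary equivalence queries, requires $\Omega(\Delta)$ queries. Partition $Q$ into $\{q\}$, a set $E$ of size $2\lceil\log_2k\rceil$, and the remainder $H$. Since $k\le2^{n/3}$, we have $|H|\ge n/3-3$. Choose distinct sets $E_1,\dots,E_k\subseteq E$ of size $|E|/2$. For arbitrary $H_1,\dots,H_k\subseteq H$, the rules $(E_i\cup H_i,q)$ define an antimatroid with at most $k$ critical rules. For $x\in H$, the set $(E\setminus E_i)+x+q$ intersects every $E_j$ with $j\ne i$, so it is a member if and only if $x\in H_i$. These $k|H|$ sets are therefore shattered.
\end{proof}

Every membership query of Algorithm~\ref{algo:learn} concerns a set $Y+x$ for which $Y\in\cL$ is already known. Such a set belongs to $\cL$ if and only if $(Q\setminus(Y+x),x)$ is not an implicate. So each membership query can be replaced by one question of the kind asked in QUERY. The equivalence queries are still needed.

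\section{Concluding remarks}\label{sec:concluding}

We have reduced the cost of the minimal representation in two ways: by making it depend on the output, and by sharing work among runs of forward chaining. Two questions remain.

\paragraph{The case of $n$ long rules.}
For $m=n$, Theorem~\ref{thm:main} gives $\tO(n^{(3+\omega)/2})$ time. Once the sets $X(A)$ are known, the remaining work takes $O(n^\omega)$ time. We do not know whether a batch of size $(n,n)$ can be solved in $\tO(n^\omega)$ time, and Theorem~\ref{thm:lower} does not exclude it.

\paragraph{The need for randomization.}
Theorem~\ref{thm:main} (2)--(4) use random samples to keep simultaneous searches from finding the same critical rule. Parts (3) and (4) also use random orders of the rules. We do not know whether these bounds can be attained deterministically.

\end{document}
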